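# Forecasting with Misspecified Sparse Gaussian Conditional Random Fields: Optimal Oracle Constants, Algorithms, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse Gaussian conditional random field (CRF) is trained by likelihood, but it is judged by squared forecast error on data that need not follow the model. We ask how closely the error of the best sparse CRF can be matched when the data are only assumed bounded. For CRFs with degree $d$, condition number at most a fixed $\kappa>1$, and normalized input weights, we obtain three results. 1) With $d^\alpha$ samples, where $\alpha>1$ is not an integer, the dimension is polynomial in $d$, and $d\to\infty$, the best leading constant in an oracle inequality is exactly
$$\coth^2\Big(2\lfloor\alpha\rfloor\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big),$$
for adversarial and i.i.d. data alike. In particular, no fixed power of the degree suffices to match the best model. 2) A polynomial-time algorithm attains the same expression with $\lfloor\alpha\rfloor$ in place of $2\lfloor\alpha\rfloor$, and we prove a matching lower bound for low-degree polynomial tests. 3) When the conditional mean is correctly specified, this algorithm matches the true model from order $d$ times the logarithm of the dimension samples, with arbitrarily correlated inputs and noise. The penalized likelihood, with a penalty of the usual order or larger, can need $d^{\Omega(\sqrt\kappa)}$ samples.

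## 1. Introduction

The sparse Gaussian CRF (Sohn & Kim, 2012; Yuan & Zhang, 2012; Wytock & Kolter, 2013) predicts $p$ outputs from $n$ inputs through a sparse graph. Each output has only a few neighbors, yet its forecast can depend on every input, because information travels along the edges between outputs. Wytock & Kolter (2013) used the model to forecast wind power and electrical demand. They also gave a parameter recovery guarantee from order $d^4\log(pn)$ samples, where $d$ is the maximum output degree.

That guarantee assumes a correctly specified model and mutual incoherence. The analysis of Yuan & Zhang (2012) replaces incoherence by a restricted isometry condition, but it needs more samples than there are edges. Wytock & Kolter therefore asked for regret bounds on the loss that remain valid with correlated inputs. Their point of comparison was the lasso, which is *persistent*: with bounded data and a sample size logarithmic in the dimension, it predicts nearly as well as the best linear model of bounded $\ell_1$ norm, whether or not that model is true (Greenshtein & Ritov, 2004; Bartlett et al., 2012).

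We answer this question for squared error and bounded data, with three contributions. First, we show that persistence fails for sparse, well-conditioned CRFs, and we determine by how much. The optimal leading constant is a step function of $\log m/\log d$, where $m$ is the sample size, and its values come from Chebyshev polynomials. Over an $\ell_1$ ball of CRFs with radius at least $4p$ and of order $p$, the optimal constant is $(\kappa+1)^2/(4\kappa)$ from logarithmic sample sizes up to $o(\sqrt p)$. Second, we give a polynomial-time forecaster. It has the optimal constant for the $\ell_1$ ball, and in the degree class it reaches each step with about the square of the optimal sample size. Third, when only the conditional mean is correctly specified, we show that this forecaster achieves leading constant one, including in examples where the penalized likelihood with the usual penalty fails.

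Optimal leading constants larger than one are known in density estimation (Bousquet et al., 2019). The closest analogue is in projected fixed-point equations, where the factor $1/(1-\rho^2)$ for a $\rho$-contraction goes back to Tsitsiklis & Van Roy (1997) and its optimality was studied by Mou et al. (2020). There, one observes noisy copies of an operator and searches a given subspace. Here, the operator is chosen in hindsight and the sample size determines $\rho$. Our lower bounds combine the classical worst case for Krylov methods (Greenbaum, 1979; Nemirovsky, 1992) with the sparse factorization of the Hadamard transform.

## 2. The sparse Gaussian CRF as a forecaster

For $\Lambda\succ0$ in $\mathbb R^{p\times p}$ and $\Theta\in\mathbb R^{n\times p}$, the CRF takes $y$ given $x$ to be Gaussian with covariance $\Lambda^{-1}$ and mean
$$f(x)=-\Lambda^{-1}\Theta^Tx. \tag{1}$$
The standard estimator minimizes the convex function
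$$-\log|\Lambda|+\operatorname{tr}\big(S_{yy}\Lambda+2S_{yx}\Theta+\Lambda^{-1}\Theta^TS_{xx}\Theta\big)+\lambda\big(\|\Lambda\|_{1,\star}+\|\Theta\|_1\big). \tag{2}$$
The $S$ matrices are empirical second moments. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_{1,\star}$ omits the diagonal. We write $\|\cdot\|$ for the Euclidean or spectral norm, $N=n+p$, and $c$ for absolute constants.

In round $t=1,\dots,m$, a *forecaster* sees $x_t$ and the earlier data, predicts $\hat y_t$, and then sees $y_t$. It knows $m$ and need not itself be a CRF. We compare the mean squared errors
$$\hat L=\frac1{mp}\sum_t\|y_t-\hat y_t\|^2,\qquad L(f)=\frac1{mp}\sum_t\|y_t-f(x_t)\|^2 .$$
For i.i.d. data, the average of the $m$ functions used by the forecaster has expected test error at most $\mathbb E\hat L$, by convexity. Our upper bounds therefore also apply to batch learning.

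For $\kappa>1$ and $k\ge1$, define
$$\omega=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \rho_k=\frac1{\cosh k\omega},\qquad C_k=\frac1{1-\rho_k^2}=\coth^2k\omega. \tag{3}$$
The number $\rho_k$ is the worst-case error reduction of $k$ conjugate gradient steps at condition number $\kappa$. The sequence $C_k$ decreases to one, starting from the Kantorovich constant $C_1=(\kappa+1)^2/(4\kappa)\le\kappa$.

## 3. Algorithm

Although $f(x)$ is a dense function of $x$, any trial forecast $u$ satisfies
$$\Lambda\,(u-f(x))=\Lambda u+\Theta^Tx, \tag{4}$$
and the right side is sparse in $(u,x)$. We therefore seek forecasts whose residuals are nearly uncorrelated with every input and with every coordinate of the forecast itself. Such residuals are also nearly uncorrelated with $Q(\Lambda)(u-f(x))$, for every sparse CRF and every polynomial $Q$ of small degree with $Q(0)=0$. Taking $Q$ close to one on the spectrum of $\Lambda$ gives an approximate Pythagorean inequality. The polynomial appears only in the analysis.

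**Algorithm 1: Forecast feedback**

**Initialize:** $G=0\in\mathbb R^{p\times N}$ and $\eta=\sqrt{\log(2N)/m}$.

**For** $t=1,\dots,m$:

1. Set $B_{il}=\sinh(\eta G_{il})\big/\sum_{l'}\cosh(\eta G_{il'})$.
2. Observe $x_t$ and set $u^1=0$. For $s=1,\dots,m$, put $z^s=(u^s,x_t)\in\mathbb R^N$ and
$$u^{s+1}=\operatorname{clip}_{[-1,1]}\big(u^s+m^{-1/2}Bz^s\big).$$
3. Predict $\hat y_t=\frac1m\sum_{s=1}^m u^s$.
4. Observe $y_t$ and add $G_t=\frac1m\sum_{s=1}^m(y_t-u^s)(z^s)^T$ to $G$.

A round costs $O(mpN)$ operations. The method uses no determinants or inverses, and it needs neither the degree nor the condition number.

The design is an instance of defensive forecasting (Vovk et al., 2005). It pairs exponentiated gradient (Kivinen & Warmuth, 1997) with an averaged variational inequality, as in the reduction of Farina & Perdomo (2026). Predictions also serve as features in stacked graphical learning (Kou & Cohen, 2007). What we add is the comparison with CRFs and the matching lower bounds.

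## 4. Theoretical results

We use one assumption on the data and two on the models we compete with.

1. **Bounded data.** We have $x_t\in[-1,1]^n$ and $y_t\in[-1,1]^p$.

2. **Conditioning.** We have $\kappa^{-1}I\preceq\Lambda\preceq I$. The upper bound is a normalization, since (1) is unchanged when $\Lambda$ and $\Theta$ are scaled together.

3. **Sparsity.** In the *degree class* $\mathcal F(d,\kappa)$, each row of $[\Lambda\ \ \Theta^T]$ has at most $d$ nonzero entries, and each column of $\Theta$ has norm at most one. In the *$\ell_1$ class* $\mathcal F_1(b,\kappa)$, we require only $\|\Lambda\|_1+\|\Theta\|_1\le bp$.

In the degree class, each row of $[\Lambda\ \ \Theta^T]$ has $\ell_1$ norm at most $\sqrt{2d}$, so $\mathcal F(d,\kappa)\subseteq\mathcal F_1(\sqrt{2d},\kappa)$. As in linear regression, the values $f(x)$ need not lie in the cube. For $d\ge5$, let $h$ be the largest power of two with $2h+1\le d$. Then $h\ge d/4$.

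### 4.1. The optimal constant

**Theorem 1.** *Let $\kappa>1$, $j\ge1$ and $m\ge2$.*

1. *For all $n,p,d$ there is a deterministic forecaster that, on every bounded sequence, satisfies*
$$\hat L\le C_{2j}\min_{f\in\mathcal F(d,\kappa)}L(f)+c\kappa^2\sqrt{\frac{d^{\,j}\log N\,\log^3m}{m}}. \tag{5}$$
2. *Let $d\ge5$, $n=h^{j+1}$ and $p=(2j+1)n$. For every forecaster, possibly randomized, there are a bounded distribution and an $f\in\mathcal F(d,\kappa)$ such that i.i.d. data satisfy*
$$L(f)=\frac1{(2j+1)C_{2j}}\ \text{ surely},\qquad \mathbb E\hat L\ge\frac{1-m/n}{2j+1}. \tag{6}$$

The proof is in Appendix C. The forecaster in part 1 comes from a minimax argument and is not claimed to be efficient.

Fix $\kappa$. Call a constant $C$ *achievable at exponent $\alpha$* if, with $m=\lceil d^\alpha\rceil$, there are forecasters with
$$\hat L\le C\min_{f\in\mathcal F(d,\kappa)}L(f)+o(1)\qquad(d\to\infty),$$
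uniformly over bounded sequences and over $N\le d^\beta$, for each fixed $\beta$. Taking $j=\lfloor\alpha\rfloor$ in both parts of Theorem 1 gives the following.

**Corollary 1.** *For non-integer $\alpha>1$, the smallest achievable constant is $C_{2\lfloor\alpha\rfloor}$. It is the same if the guarantee is required only in expectation for i.i.d. data.*

The theorem also determines the cost of insisting on leading constant one. By (6), the excess error is at least $\rho_{2j}^2/(4j+2)$ whenever $m\le\frac12\rho_{2j}^2(d/4)^{j+1}$. By (5) and $\min_fL(f)\le1$, it is at most $C_{2j}-1+o(1)$ once $\alpha>j$. Both $\rho_{2j}^2/(4j+2)$ and $C_{2j}-1$ equal $e^{-(4+o(1))j\omega}$ as $j\to\infty$. Hence the exponent of $d$ needed for excess error $\epsilon$ is
$$(1+o(1))\,\frac{\log(1/\epsilon)}{4\omega}\qquad(\epsilon\to0),$$
where $1/(4\omega)\sim\sqrt\kappa/8$ for large $\kappa$. For every fixed $\kappa>1$, no sample size polynomial in $d$, $\log N$ and $1/\epsilon$ suffices.

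### 4.2. Polynomial-time guarantees

**Theorem 2.** *Let $\Delta_m=4\sqrt{\log(2N)/m}$. On bounded data, Algorithm 1 satisfies the following for all $d,b,\kappa$ and $k\ge1$ simultaneously.*

1. *On every sequence, $\hat L\le C_k\min_{\mathcal F(d,\kappa)}L(f)+6\kappa^2d^{k/2}\Delta_m$.*
2. *On every sequence, $\hat L\le C_1\min_{\mathcal F_1(b,\kappa)}L(f)+4\kappa b\,\Delta_m$.*
3. *Suppose the data are random and $\mathbb E[y_t\mid x_t,\text{earlier data}]=f(x_t)$ for some $f\in\mathcal F_1(b,\kappa)$. Then $\mathbb E\hat L\le\mathbb EL(f)+\kappa b\,\Delta_m$.*

The proof is in Appendix B. Part 3 bounds the loss relative to the true model, as Wytock & Kolter asked. In the degree class it gives excess error $\epsilon$ from $O(\kappa^2d\log N/\epsilon^2)$ samples. Inputs may be collinear, rounds may be dependent, and the noise covariance need not be related to $\Lambda$.

Part 2 concerns the norm penalized in (2). Its constant cannot be improved by any forecaster while $m=o(\sqrt p)$.

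**Theorem 3.** *Let $\kappa>1$, let $r\ge2$ be a power of two, and put $n=r^2$ and $p=n+r$. For every forecaster there are a bounded distribution and an $f\in\mathcal F_1(4,\kappa)$ such that i.i.d. data satisfy*
$$L(f)=\frac{n}{pC_1}\ \text{ surely},\qquad \mathbb E\hat L\ge\frac np\Big(1-\frac mr\Big).$$

The proof is in Appendix C. In the degree class, Algorithm 1 guarantees $C_{\lfloor\alpha\rfloor}$, whereas the optimum is $C_{2\lfloor\alpha\rfloor}$. For $\kappa=100$ the values are:

| Sample exponent $\alpha$ | $(1,2)$ | $(2,3)$ | $(3,4)$ | $(4,5)$ |
|---|---|---|---|---|
| Optimal constant | 6.89 | 2.26 | 1.43 | 1.18 |
| Guarantee for Algorithm 1 | 25.50 | 6.89 | 3.45 | 2.26 |

### 4.3. Evidence that the gap is computational

Fix $k\ge1$ and $\tau\in(0,1)$. For $d\ge5$, put $s=h^{k+1}$, $r=s^2$ and $n=r^2$. We define two laws for $m$ pairs $(x_t,v_t)\in\mathbb R^n\times\mathbb R^r$.

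Under $\mathbb Q$, all coordinates are independent standard Gaussians. Under $\mathbb P$, we first draw $U=\Pi(I_s\otimes F)E$. Here $F$ is the normalized $s\times s$ Sylvester–Hadamard matrix, $\Pi$ is a uniform permutation matrix, and $E$ independently selects a uniform ordered list of $r$ distinct inputs. We then set
$$v_t=\tau Ux_t+\sqrt{1-\tau^2}\,\varepsilon_t,$$
with all $x_t$ and $\varepsilon_t$ independent standard Gaussian vectors.

**Theorem 4.**

1. *If $mD^8\le s/2$, every polynomial $\phi$ of degree at most $D$ in the data satisfies*
$$(\mathbb E_{\mathbb P}\phi-\mathbb E_{\mathbb Q}\phi)^2\le\frac{2mD^8}{s}\operatorname{Var}_{\mathbb Q}\phi .$$
2. *For every $\kappa>1$ and $0<C<C_k$ there is a $\tau<1$ with the following property. Suppose that, for $p=(k+1)r$, a forecaster satisfies $\mathbb E\hat L\le C\min_{\mathcal F(d,\kappa)}\mathbb EL(f)+o(1)$ uniformly over bounded i.i.d. data as $d\to\infty$. Then one run of it distinguishes $\mathbb P$ from $\mathbb Q$ with advantage bounded away from zero.*

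The proof is in Appendix D. At any exponent $\alpha<k+1$, beating $C_k$ thus solves a testing problem on which polynomials of degree up to a small power of $d$ fail. The low-degree heuristic (see Kunisky et al., 2019) predicts that no polynomial-time test succeeds either. If that unproved prediction holds, Algorithm 1 has the optimal constant among polynomial-time forecasters at every non-integer $\alpha>1$.

## 5. Comparison to the penalized likelihood

The objective (2) uses $\Lambda$ to describe both the noise and the way the mean propagates through the graph. When these two roles disagree, it can remove edges that the forecast needs.

**Theorem 5.** *Let $k\ge1$ and let $h\ge4$ be a power of four. Put $d=2h+1$, $\kappa=4(k+1)^2$, $n=h^{k+1}$ and $p=(k+1)n$. There is a bounded distribution whose conditional mean lies in $\mathcal F(d,\kappa)$ and for which the following holds. Given $m\le n$ i.i.d. samples, with probability at least $1-1/N$, every minimizer of (2) for every $\lambda\ge6\sqrt{\log N/m}$ has excess test error per output at least $(k+1)^{-3}$.*

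The proof is in Appendix E. The lower limit on $\lambda$ has the order prescribed by the existing theory, and the theorem does not cover smaller penalties. Within this range, the likelihood fails up to $n=((d-1)/2)^{\sqrt\kappa/2}$ samples. By Theorem 2, Algorithm 1 reaches half this excess error, in expectation, from $O(\kappa^5d\log N)$ samples.

## 6. Conclusion and discussion

On bounded data, a correctly specified conditional mean is enough to forecast as well as a sparse, well-conditioned CRF from a sample size linear in the degree and logarithmic in the dimension. Correlated inputs and misspecified noise are no obstacle. A misspecified mean forces a leading constant larger than one, and each further factor of $d$ in the sample size improves this constant by exactly two Chebyshev steps.

We leave two questions open. The first is whether the computational gap follows from a standard hardness assumption such as planted clique. The second concerns competing only with CRFs whose forecasts stay in the cube. The comparators in Theorems 1 and 3 make large forecasts on a small fraction of the outputs, and we do not know the optimal constants when this is forbidden.

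# Appendices

## A. Derivation of the Chebyshev Inequality

Let $T_k$ be the Chebyshev polynomial of the first kind, and set
$$P_k(\zeta)=\rho_k\,T_k\Big(\frac{\kappa+1-2\kappa\zeta}{\kappa-1}\Big),\qquad Q_k=1-P_k .$$
Since $\cosh\omega=(\kappa+1)/(\kappa-1)$, we have $P_k(0)=1$. Also $|P_k|\le\rho_k$ on $[1/\kappa,1]$. The identity $T_{2j}=2T_j^2-1$ gives
$$Q_{2j}=\frac{2\rho_{2j}}{\rho_j^2}(1-P_j^2)=(1+\rho_{2j})(1+P_j)\,Q_j. \tag{7}$$

For a CRF $f$ satisfying Assumption 2, define
$$W_k=Q_k(\Lambda)\Lambda^{-1}[\Lambda\ \ \Theta^T],\qquad V_j=(1+\rho_{2j})(I+P_j(\Lambda)).$$
For $z=(u,x)$, equation (4) gives $W_kz=Q_k(\Lambda)(u-f(x))$. Equation (7) gives $W_{2j}=V_jW_j$. The matrix $V_j$ is symmetric, $\|V_j\|\le4$, and $\|Q_k(\Lambda)\|\le2$.

**Lemma 1.** *For all $y,u\in\mathbb R^p$ and $x\in\mathbb R^n$, with $z=(u,x)$,*
$$\|y-u\|^2\le C_k\|y-f(x)\|^2+2C_k\langle u-y,W_kz\rangle .$$

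*Proof.* Put $r=y-u$ and $e=u-f(x)$. Then
$$\|r+e\|^2=\|r\|^2+\|e\|^2+2\langle r,P_k(\Lambda)e\rangle+2\langle r,W_kz\rangle .$$
The middle two terms sum to at least $\|e\|^2-2\rho_k\|r\|\|e\|\ge-\rho_k^2\|r\|^2$. Rearranging proves the claim. □

**Lemma 2.** *For $f\in\mathcal F(d,\kappa)$, each row of $W_k$ has $\ell_1$ norm at most $3\kappa d^{k/2}$, and each row of $V_j$ has $\ell_1$ norm at most $4d^{j/2}$. For $f\in\mathcal F_1(b,\kappa)$, we have $\|W_1\|_1\le2bp$.*

*Proof.* Let $R$ be a polynomial of degree at most $l$. The diagonal of $\Lambda$ counts toward the $d$ nonzeros in a row, so each row of $R(\Lambda)$ has at most $d^l$ nonzeros. Its $\ell_1$ norm is therefore at most $d^{l/2}\|R(\Lambda)\|$. This gives the bound for $V_j$.

The polynomial $Q_k(\zeta)/\zeta$ has degree $k-1$ and is bounded by $2\kappa$ on $[1/\kappa,1]$. So the rows of $W_k$ have $\ell_1$ norm at most $2\kappa d^{(k-1)/2}\sqrt{2d}\le3\kappa d^{k/2}$. Finally, $W_1=\frac{2\kappa}{\kappa+1}[\Lambda\ \ \Theta^T]$. □

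## B. Analysis of the Forecast Feedback Method

*Proof (of Theorem 2).* We first show that the final matrix $G$ satisfies
$$\|G/m\|_\infty\le\Delta_m. \tag{8}$$
Fix an output $i$ and a round $t$. The row $B_i$ has $\ell_1$ norm at most one, so $|B_iz^s|\le1$. Clipping does not increase the distance to $y_{ti}$, so
$$(y_{ti}-u_i^{s+1})^2\le(y_{ti}-u_i^s)^2-2m^{-1/2}(y_{ti}-u_i^s)B_iz^s+m^{-1}.$$
Summing over $s$ gives $\langle B_i,(G_t)_i\rangle\le m^{-1/2}$.

Consider the potential $\sum_l\cosh(\eta G_{il})$, which starts at $N$. Round $t$ multiplies it by $\mathbb Ee^{\eta X}$, where $X=\pm(G_t)_{il}$ with probability proportional to $e^{\pm\eta G_{il}}$. This variable lies in $[-2,2]$ and has mean $\langle B_i,(G_t)_i\rangle$. By Hoeffding's lemma, the factor is at most $\exp(\eta m^{-1/2}+2\eta^2)$. After $m$ rounds,
$$\eta|G_{il}|\le\log(2N)+\eta\sqrt m+2\eta^2m,$$
which implies (8).

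Write $\operatorname{avg}$ for the average over all rounds $t$ and inner steps $s$. By (8), every matrix $W$ satisfies
$$|\operatorname{avg}\langle u^s-y_t,Wz^s\rangle|\le\|W\|_1\Delta_m. \tag{9}$$
Convexity gives $p\hat L\le\operatorname{avg}\|y_t-u^s\|^2$. Averaging Lemma 1 now yields
$$\hat L\le C_kL(f)+2C_k\|W_k\|_1\Delta_m/p.$$
Parts 1 and 2 follow from Lemma 2 and $C_k\le\kappa$.

For part 3, each $u^s$ is determined by $x_t$ and the earlier data. By (4) and (9),
$$\mathbb E\operatorname{avg}\,(u^s-f(x_t))^T\Lambda(u^s-f(x_t))=\mathbb E\operatorname{avg}\,\langle u^s-y_t,[\Lambda\ \ \Theta^T]z^s\rangle\le bp\,\Delta_m .$$
Using $\Lambda\succeq I/\kappa$ and convexity, we obtain
$$\mathbb E\hat L-\mathbb EL(f)=\frac1{mp}\sum_t\mathbb E\|\hat y_t-f(x_t)\|^2\le\kappa b\,\Delta_m.\qquad\square$$

## C. Theoretical Analysis

We state three lemmas, use them to prove Theorems 1 and 3, and then prove the lemmas.

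The first lemma lets us treat the two factors in (7) separately, which is what doubles the degree. It is a martingale counterpart of the quadratic process bounds of Rudelson & Vershynin (2008) and Bartlett et al. (2012).

**Lemma 3.** *Let $m,N\ge2$ and let $(\mathcal G_t)$ be a filtration. Suppose $u_t,z_t\in[-1,1]^N$ are $\mathcal G_t$-measurable, and $\sigma_t$ is a $\mathcal G_{t+1}$-measurable sign that is uniform given $\mathcal G_t$. For $\delta>0$, define*
$$Z_\delta=\sup_{\|a\|_1,\|b\|_1\le1}\ \sum_{t=1}^m\Big[\sigma_t(a^Tu_t)(b^Tz_t)-\delta(a^Tu_t)^2-\delta(b^Tz_t)^2\Big].$$
*Then $\mathbb EZ_\delta\le c\,\delta^{-1}\log N\log^3m$.*

The second lemma is a form of the classical extremal example for conjugate gradients. It gives a chain that is driven at one end and whose response is well aligned with the other end.

**Lemma 4.** *For $k\ge1$ there are a symmetric tridiagonal matrix $J$ indexed by $0,\dots,k$ with spectrum in $[1/\kappa,1]$, a vector $g$ with $\|g\|\le1$, and a number $\theta\in(0,1]$ such that*
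$$Jg=\theta e_0,\qquad\|e_k-g\|^2=1/C_k .$$

The third lemma turns a chain into a CRF that computes a product of sparse matrices.

**Lemma 5.** *Let $J$ be symmetric and tridiagonal, indexed by $0,\dots,k$, with spectrum in $[1/\kappa,1]$, and let $Jg=\theta e_0$ with $|\theta|\le1$. Let $M_0\in\mathbb R^{r\times n}$ have orthonormal rows, and let $M_1,\dots,M_k\in\mathbb R^{r\times r}$ be orthogonal. Suppose each $M_a$ has at most $h$ nonzeros per row and column, and put $U_a=M_a\cdots M_0$. Then*
$$f(x)=(g_0U_0x,\dots,g_kU_kx)$$
*belongs to $\mathcal F(2h+1,\kappa)$, with $p=(k+1)r$.*

We call the $k+1$ blocks of outputs *layers*. Let $H$ be the normalized $h\times h$ Sylvester–Hadamard matrix. On a tensor power of $\mathbb R^h$, let $H_a$ apply $H$ to factor $a$, counting from zero. These matrices commute, are symmetric and orthogonal, and have $h$ nonzeros per row. Their product is the normalized Hadamard matrix of the whole space.

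*Proof (of Theorem 1, part 1).* The first two steps follow the minimax and symmetrization method of Rakhlin & Sridharan (2014). Write $C=C_{2j}$.

**Minimax reduction.** On complete data sequences, set $\Phi_m=-Cmp\min_fL(f)$. For a history $\mathsf h$ of length $t-1$, define
$$\Phi_{t-1}(\mathsf h)=\max_x\min_u\max_y\big\{\|y-u\|^2+\Phi_t(\mathsf h,x,y)\big\},$$
where each variable ranges over its cube. The parameter set is compact, so all these functions are continuous. The forecaster that plays the minimizing $u$ guarantees $mp(\hat L-C\min_fL(f))\le\Phi_0$ on every sequence.

Replace the maximum over $y$ by a maximum over laws $\nu$ on the cube. The resulting payoff is continuous, convex in $u$ and linear in $\nu$, on compact convex sets. The minimax theorem therefore lets us exchange $\min_u$ and $\max_\nu$. For fixed $\nu$, the best $u$ is the mean of $\nu$. The value depends on only $p+1$ expectations under $\nu$, so by Carathéodory's theorem the maximizing law can be taken finitely supported.

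Following these maximizers gives a process on a finite probability space. In it, $x_t$ and the law $\nu_t$ of $y_t$ are determined by $y_1,\dots,y_{t-1}$. With $\mu_t$ the mean of $\nu_t$,
$$\Phi_0=\mathbb E\Big[\sum_t\|y_t-\mu_t\|^2-Cmp\min_fL(f)\Big].$$

The zero function belongs to the class, so a minimizer has $L(f)\le1$. It therefore lies in
$$\mathcal F_x=\Big\{f\in\mathcal F(d,\kappa):\sum_t\|f(x_t)\|^2\le4mp\Big\}.$$
Put $z_t=(\mu_t,x_t)$. Lemma 1 and $W_{2j}=V_jW_j$ give
$$\Phi_0\le2C\,\mathbb E\sup_{f\in\mathcal F_x}\sum_t\langle V_j(\mu_t-y_t),W_jz_t\rangle .$$

**Symmetrization.** Generate round $t$ by drawing $y_t^+,y_t^-$ independently from $\nu_t$, and then a uniform sign $\sigma_t$. Set $y_t=y_t^{\sigma_t}$ and $y_t'=y_t^{-\sigma_t}$. Conditionally on the whole sequence $y_1,\dots,y_m$, the vector $y_t'$ has mean $\mu_t$, while $\mathcal F_x$ and all $z_t$ are fixed. Also $y_t'-y_t=2\sigma_tu_t$, where $u_t=(y_t^--y_t^+)/2\in[-1,1]^p$. Jensen's inequality gives
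$$\Phi_0\le4C\,\mathbb E\sup_{f\in\mathcal F_x}\sum_t\sigma_t\langle V_ju_t,W_jz_t\rangle. \tag{10}$$

**The product bound.** Let $\mathcal G_t$ contain everything drawn before $\sigma_t$, and pad $u_t$ with zeros so that Lemma 3 applies. By Lemma 2, the rows of $V_j$ and $W_j$ have $\ell_1$ norm at most $R=4\kappa d^{j/2}$. Applying the definition of $Z_\delta$ to each of the $p$ pairs of rows gives
$$\sum_t\sigma_t\langle V_ju_t,W_jz_t\rangle\le\delta\sum_t\big(\|V_ju_t\|^2+\|W_jz_t\|^2\big)+pR^2Z_\delta .$$
We have $\sum_t\|V_ju_t\|^2\le16mp$. For $f\in\mathcal F_x$ we also have
$$\sum_t\|W_jz_t\|^2\le4\sum_t\|\mu_t-f(x_t)\|^2\le36mp.$$
Hence (10) and Lemma 3 yield
$$\frac{\Phi_0}{mp}\le4C\Big(52\,\delta+\frac{cR^2\log N\log^3m}{\delta m}\Big).$$
Optimizing $\delta$ and using $C\le\kappa$ proves (5). □

*Proof (of Theorem 1, part 2).* Identify $\mathbb R^n$ with $(\mathbb R^h)^{\otimes(j+1)}$ and put $F=H_0\cdots H_j$. The vectors $\chi_i=\sqrt n\,Fe_i$ have entries $\pm1$. For $\xi\in\{\pm1\}^n$, let $\Xi=\operatorname{diag}(\xi)$.

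Take $J$ and $g$ from Lemma 4 with $k=2j$. Apply Lemma 5 to the $2j+1$ matrices
$$H_1,\dots,H_j,\quad H_0\Xi H_0,\quad H_1,\dots,H_j .$$
The middle matrix has at most $h$ nonzeros per row and column, because it mixes only indices that agree outside factor zero. The full product is $U_{2j}=F\Xi F$, so $U_{2j}\chi_i=\xi_i\chi_i$.

Draw $i$ uniformly from $\{1,\dots,n\}$ and set
$$x=\chi_i,\qquad y=(0,\dots,0,\xi_i\chi_i).$$
Every $U_a$ is orthogonal, so $\|y-f(x)\|^2=n\|e_{2j}-g\|^2=n/C_{2j}$. This gives the value of $L(f)$.

Now choose $\xi$ uniformly at random. In each round, the index $i$ is new with probability at least $1-m/n$. In that case $\xi_i$ is uniform given everything the forecaster has seen, so its expected squared error is at least $n$. Thus (6) holds on average over $\xi$, and hence for some $\xi$. □

*Proof (of Theorem 3).* Let $K$ consist of the first $r$ columns of the normalized $n\times n$ Hadamard matrix. Its entries are $\pm1/r$, so $\|K\|_1=n$. Take $J,g,\theta$ from Lemma 4 with $k=1$. For $\xi\in\{\pm1\}^r$ and $\Xi=\operatorname{diag}(\xi)$, set
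$$\Lambda=\begin{bmatrix}J_{00}I_r&J_{01}\Xi K^T\\J_{01}K\Xi&J_{11}I_n\end{bmatrix},\qquad\Theta^T=\begin{bmatrix}-\theta K^T\\0\end{bmatrix}.$$
The eigenvalues of $\Lambda$ are those of $J$ together with $J_{11}$, so they lie in $[1/\kappa,1]$. Also $\|\Lambda\|_1+\|\Theta\|_1\le p+3n\le4p$. From $Jg=\theta e_0$ we obtain
$$f(x)=(g_0K^Tx,\ g_1K\Xi K^Tx).$$
Draw $i$ uniformly from $\{1,\dots,r\}$, and let $x=\sqrt nKe_i$ and $y=(0,\xi_ix)$. Then $\|y-f(x)\|^2=n/C_1$. Averaging over $\xi$ as in the previous proof bounds $\mathbb E\hat L$. □

### C.1. Proofs of Lemmas

*Proof (of Lemma 3).* Call a sequence *adapted* if its term $t$ is $\mathcal G_t$-measurable.

**Covering.** Fix $\gamma\in(0,1]$. We construct a family of at most $(2m+1)^{2\log(2N)/\gamma^2}$ adapted sequences. For every outcome and every $\|a\|_1\le1$, some member $(\alpha_t')$ will satisfy
$$|\alpha_t'-a^Tu_t|\le2\gamma,\qquad|\alpha_t'|\le|a^Tu_t|\qquad\text{for all }t. \tag{11}$$
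We use lazy multiplicative weights (Hardt & Rothblum, 2010) and index its runs by their update times (Ben-David et al., 2009).

Write $a^Tu_t=\pi^T\tilde u_t$, where $\tilde u_t=(u_t,-u_t)$ and $\pi$ is a probability vector. Start from the uniform probability vector $w$. In round $t$, while $|(\pi-w)^T\tilde u_t|>\gamma$, let $s$ be the sign of this difference, multiply each $w_i$ by $e^{s\gamma\tilde u_{ti}}$, and renormalize. By Hoeffding's lemma, an update changes $\mathrm{KL}(\pi\|w)$ by at most
$$-s\gamma(\pi-w)^T\tilde u_t+\gamma^2/2<-\gamma^2/2.$$
There are therefore at most $2\log(2N)/\gamma^2$ updates in total.

Any fixed list of at most this many (round, sign) pairs defines an adapted sequence $w_t^T\tilde u_t$, where $w_t$ is the vector after the updates of round $t$. The number of lists is within the stated bound. The list of the actual run approximates $a^Tu_t$ within $\gamma$ in every round. Soft-thresholding each sequence at level $\gamma$ gives (11). The same construction applies to $b^Tz_t$.

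**Chaining.** Put $\alpha_t=a^Tu_t$, $\beta_t=b^Tz_t$ and $E_t=\alpha_t^2+\beta_t^2$. Let $K=\lceil\log_2m\rceil$ and $\gamma_l=2^{-l}$. For $1\le l\le K$, choose approximations $\alpha^l,\beta^l$ satisfying (11) at scale $\gamma_l$. Set $\alpha^0=\beta^0=0$, which satisfy (11) at scale $\gamma_0$. Then
$$|\alpha_t^l\beta_t^l-\alpha_t\beta_t|\le2\gamma_l(|\alpha_t|+|\beta_t|). \tag{12}$$
So the increments $\psi_t^l=\alpha_t^l\beta_t^l-\alpha_t^{l-1}\beta_t^{l-1}$ satisfy $(\psi_t^l)^2\le72\gamma_l^2E_t$. They range over a family $\Psi_l$ of adapted sequences with
$$\log|\Psi_l|\le8A/\gamma_l^2,\qquad A=\log(2N)\log(2m+1).$$

For any adapted $\psi$ and $\eta>0$, we have $\mathbb E\exp\sum_t(\eta\sigma_t\psi_t-\eta^2\psi_t^2/2)\le1$. It follows that
$$\mathbb E\max_{\psi\in\Psi_l}\sum_t\Big(\sigma_t\psi_t-\frac\eta2\psi_t^2\Big)\le\frac{\log|\Psi_l|}{\eta}.$$
At level $l$, take $\eta=\delta/(72K\gamma_l^2)$. The right side is then at most $576AK/\delta$, and $\frac\eta2(\psi_t^l)^2\le\delta E_t/(2K)$. The $K$ levels together thus use at most half of the offset $\delta E_t$.

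By (12), the remaining error satisfies
$$|\alpha_t\beta_t-\alpha_t^K\beta_t^K|\le\delta E_t/2+4\gamma_K^2/\delta.$$
Since $m\gamma_K^2\le1$, summing gives $\mathbb EZ_\delta\le(576AK^2+4)/\delta$. □

*Proof (of Lemma 4).* Let $1/\kappa=\zeta_0<\dots<\zeta_k=1$ be the points where $P_k(\zeta_i)=(-1)^i\rho_k$. For every polynomial $P$ of degree at most $k$, Lagrange interpolation gives
$$P(0)=\sum_i\ell_iP(\zeta_i),\qquad\ell_i=\prod_{l\ne i}\frac{\zeta_l}{\zeta_l-\zeta_i}.$$
The sign of $\ell_i$ is $(-1)^i$. Taking $P=P_k$ shows that $\rho_k\sum_i|\ell_i|=1$.

Define unit vectors $v$ and $w$ by $v_i=\sqrt{\rho_k|\ell_i|}$ and $w_i=(-1)^iv_i$, and let $D=\operatorname{diag}(\zeta_i)$. Then $\langle w,P(D)v\rangle=\rho_kP(0)$. In particular, $\langle w,v\rangle=\rho_k$, and $w$ is orthogonal to $Dv,\dots,D^kv$.

The vectors $Dv,\dots,D^{k+1}v$ form a basis, by the Vandermonde determinant. Let $e_0,\dots,e_k$ be its Gram–Schmidt orthonormalization, with the last sign chosen so that $e_k=w$. For $a<k$, the vector $De_a$ lies in the span of $e_0,\dots,e_{a+1}$. By symmetry, the matrix $J$ of $D$ in this basis is tridiagonal.

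Take $g=\rho_kv$, expressed in this basis. Then $Jg=\theta e_0$ with $\theta=\rho_k\|Dv\|\in(0,1]$, and $\|e_k-g\|^2=1-\rho_k^2$. □

*Proof (of Lemma 5).* Let $O$ be the orthogonal block diagonal matrix with blocks $I,\ M_1,\ M_2M_1,\ \dots,\ M_k\cdots M_1$. Set
$$\Lambda=O(J\otimes I_r)O^T,\qquad\Theta^T=-\theta\,e_0\otimes M_0 .$$
Then $\Lambda$ has the same eigenvalues as $J$. Its nonzero blocks are $J_{aa}I$ on the diagonal, $J_{a,a-1}M_a$ below it, and their transposes above it. Each row of $[\Lambda\ \ \Theta^T]$ therefore has at most $2h+1$ nonzeros, and each column of $\Theta$ has norm at most $|\theta|\le1$. Since the first block of $O$ is the identity,
$$-\Lambda^{-1}\Theta^Tx=O(g\otimes M_0x)=(g_aU_ax)_{a=0}^k.\qquad\square$$

## D. The Low-Degree Bound

*Proof (of Theorem 4, part 1).* Expand $\phi$ in products of normalized Hermite polynomials, which are orthonormal under $\mathbb Q$. By Cauchy–Schwarz, it suffices to bound $\sum(\mathbb E_{\mathbb P}\psi)^2$ over the nonconstant basis elements $\psi$ of degree at most $D$.

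Condition on $U$. Each of $x_t$ and $v_t$ is then standard Gaussian, and $\mathbb E v_tx_t^T=\tau U$. We use Wick's formula (Janson, 1997, Chapter 3). List the $x$-variables and the $v$-variables of $\psi$ with multiplicity. The expectation of the unnormalized Hermite product is the sum, over bijections between the two lists, of the products of the paired covariances. Normalization only reduces its absolute value.

The expectation thus vanishes unless $\psi$ has equal degree in $x_t$ and $v_t$ for every $t$. Let $\ell$ be the total degree in the $x$-variables. Since $\|U\|_\infty=s^{-1/2}$, we have $|\mathbb E[\psi\mid U]|\le\ell^\ell s^{-\ell/2}$.

Suppose $\psi$ involves $a$ distinct coordinates of $x$ and $b$ distinct coordinates of $v$, where $1\le a,b\le\ell$. A nonzero conditional expectation requires two events. First, $E$ must select all $a$ inputs, which has probability at most $(r/n)^a$. Second, each of the $b$ outputs must be assigned by $\Pi$ to one of the at most $as$ rows that touch these inputs, which has conditional probability at most $(\ell s/r)^b$. Hence
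$$|\mathbb E_{\mathbb P}\psi|\le\ell^\ell s^{-\ell/2}(r/n)^a(\ell s/r)^b .$$

Such a $\psi$ is specified by its two coordinate sets and by $\ell$ triples (sample, input, output). There are at most $n^ar^b(m\ell^2)^\ell$ choices. Since $n=r^2$ and $r=s^2$, their squared expectations sum to at most $(m\ell^6/s)^\ell$. Summing over $a,b,\ell$ gives
$$\sum_{\ell=1}^D\ell^2(m\ell^6/s)^\ell\le\sum_{\ell\ge1}(mD^8/s)^\ell\le2mD^8/s.\qquad\square$$

*Proof (of Theorem 4, part 2).* For $R\ge1$, let $\varphi(z)=\operatorname{clip}_{[-1,1]}(z/R)$, applied coordinatewise. For a standard Gaussian $Z$, put $\delta_R^2=\mathbb E(R\varphi(Z)-Z)^2$. Then $\delta_R\le1$ and $\delta_R\to0$ as $R\to\infty$.

Run the forecaster on inputs $\varphi(x_t)$ and outputs $y_t=(0,\dots,0,\varphi(v_t))$. Clip its forecasts to the cube. This cannot increase $\hat L$, and it ensures $\hat L\le4$.

Under $\mathbb Q$, the output is centered and independent of the forecast, so
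$$R^2(k+1)\,\mathbb E_{\mathbb Q}\hat L\ge(1-\delta_R)^2 .$$

Under $\mathbb P$, condition on $U$ and factor it as $M_k\cdots M_0$, where
$$M_0=(I_s\otimes H_0)E,\qquad M_a=I_s\otimes H_a\ \ (0<a<k),\qquad M_k=\Pi(I_s\otimes H_k).$$
Lemmas 4 and 5 give an $f\in\mathcal F(d,\kappa)$ that depends on only $r$ inputs and has operator norm $\|g\|\le1$. By linearity,
$$R\big(y-f(\varphi(x))\big)=\big[e_k\otimes Ux-f(x)\big]+e_k\otimes(v-Ux)+e_k\otimes(R\varphi(v)-v)-f(R\varphi(x)-x).$$
After division by $\sqrt r$, the root mean square norms of the four terms are at most $C_k^{-1/2}$, $\sqrt{2-2\tau}$, $\delta_R$ and $\delta_R$. The assumed guarantee, averaged over $U$, gives
$$R^2(k+1)\,\mathbb E_{\mathbb P}\hat L\le C\big(C_k^{-1/2}+\sqrt{2-2\tau}+2\delta_R\big)^2+o(1).$$

Since $C<C_k$, we can fix $\tau<1$ and $R$, independently of $d$, so that $\mathbb E_{\mathbb Q}\hat L-\mathbb E_{\mathbb P}\hat L$ is at least a positive constant for large $d$. The test that answers "$\mathbb Q$" with probability $\hat L/4$ has the required advantage. □

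## E. A Layered CRF on Which the Likelihood Fails

*Proof (of Theorem 5).* Define a symmetric tridiagonal matrix $J$ by
$$4\,v^TJv=v_0^2+\sum_{a=1}^k(v_a-v_{a-1})^2 .$$
Then $J\preceq I$. By Cauchy–Schwarz, $v_a^2\le4(k+1)v^TJv$ for each $a$, so $J\succeq I/\kappa$. The constant vector $g$ with entries $1/(k+1)$ satisfies $Jg=e_0/(4k+4)$. Lemma 5 with $M_a=H_a$ on $(\mathbb R^h)^{\otimes(k+1)}$ shows that
$$f(x)=\frac1{k+1}(U_0x,\dots,U_kx)$$
belongs to $\mathcal F(d,\kappa)$.

Let $w$ be uniform over the sign vectors in $\mathbb R^4$ with an odd number of negative entries. Then $\mathbb Eww^T=I$, and the normalized $4\times4$ Sylvester–Hadamard matrix maps $w$ to a sign vector. Let $x\in\mathbb R^n$ be a tensor product of independent copies of $w$. Since $H$ is a tensor power of that $4\times4$ matrix, every $U_ax$ is a sign vector. Also $\mathbb Exx^T=I$.

To generate $y$, choose a layer $a$ uniformly and independently of $x$. Set that layer to $U_ax$ and all other layers to zero. The data are bounded, $\mathbb E[y\mid x]=f(x)$, and $S_{yy}$ is block diagonal for every sample.

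Let $S_k$ be the block of $S_{yx}$ belonging to the last layer. Its mean is $U_k/(k+1)$, whose entries have absolute value at most $1/(2\sqrt n)\le1/(2\sqrt m)$. By Hoeffding's inequality and a union bound, with probability at least $1-2n^2/N^3\ge1-1/N$,
$$\|S_k\|_\infty\le\frac1{2\sqrt m}+\sqrt{\frac{6\log N}m}<3\sqrt{\frac{\log N}m}\le\frac\lambda2 .$$

On this event, let $(\Lambda,\Theta)$ minimize (2), and let $\Theta_k$ denote the columns of $\Theta$ for the last layer. Let $D$ be the diagonal matrix that changes the sign of that layer. Passing to $(D\Lambda D,\Theta D)$ changes the smooth part of (2) only by $-4\operatorname{tr}(S_k\Theta_k)$, because $S_{yy}$ is block diagonal. By convexity, the smooth part at the midpoint of these two points exceeds its original value by at most $2\|S_k\|_\infty\|\Theta_k\|_1$.

The midpoint sets $\Theta_k$ to zero, together with all entries of $\Lambda$ that join the last layer to the others. The penalty falls by $\lambda$ times the $\ell_1$ norm of these entries. The objective would thus decrease strictly unless they were already zero.

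The fitted model therefore forecasts zero on the last layer. Its excess test error per output is at least $n(k+1)^{-2}/p=(k+1)^{-3}$. □
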